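# Learning-based predictive control of stable SISO systems with polynomially many constraint violations: a unit-trace approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust predictive control needs tubes around its nominal trajectories, and certifying tight tubes by worst-case identification takes exponentially many samples. This paper shows how control can avoid that cost. The plant is unknown, stable, single-input/single-output and possibly non-minimum phase. It has a hard input bound $\bar u$ and is subject to bounded adversarial process and measurement noise.

Suppose that some linear controller, designed with full knowledge of the plant, attains tubes of radius $\gamma$ on the measured output and $\mu$ on the input. Suppose also that $\gamma\mu\le\bar d\bar u/10$, where $\bar d$ is the measurement noise bound. We give a polynomial-time controller that always respects the input bound and attains these radii, up to the factor $1+4\gamma\mu/(\bar d\bar u)+8\varepsilon$, at all but $O(L\log L)$ instants of an infinite run. Here $L$ is a known bound on the settling time of the benchmark loop. The hidden constant is polynomial in $1/\varepsilon$ and in a known bound on the signal range. The learning phase fits two linear relations, coupled by a single trace condition, from which both the model and the feedback are extracted.

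The number of violations is optimal in $L$ up to the logarithm. If the benchmark may be nonlinear, every controller can be forced into exponentially many violations, whatever constant factor is allowed.

## 1 Introduction

Tube-based Model Predictive Control (MPC) plans with a nominal model and uses feedback to keep the plant close to the plan [2]. For an unknown plant, the model, the feedback and the tubes must all come from data. Terzi, Fagiano, Farina and Scattolini [1] proposed to design them jointly. They learn several independent linear predictors by Set Membership (SM) methods and reconcile them in one perturbed model. Their guarantees assume data that densely cover all trajectories, and inflation factors that are large enough. The resulting tubes are not compared with those attainable for a known plant, and online learning of the models and bounds is left open. Later schemes make better use of multi-step bounds [3, 4, 5], but still need valid bounds from the outset.

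There are two obstacles to removing these assumptions.

- Identifying an impulse response of length $L$ in the $\ell_1$ norm, to within a constant multiple of the noise level, takes exponentially many samples in the worst case [6, 7].
- One can instead learn online and correct the model when it fails. However, the plants on which given tubes are attainable do not form a convex set: $G$ and $-G$ are equally good, and their midpoint cannot be controlled. Central estimates, which make online learning fast, can therefore be useless for control.

Sokolov obtained asymptotically suboptimal $\ell_1$ adaptive controllers by using the control criterion to select among consistent models [8, 9]. Ho, Le, Doyle and Yue [10] bound the number of violations. Their efficient bound uses convex consistent sets in which every model has a robust controller, and their general bound is a packing number, exponential in the dimension. Regret bounds against linear output feedback [11] do not give finitely many violations.

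This paper overcomes both obstacles for stable SISO plants whose benchmark controller leaves enough input headroom (Assumption 2). We learn a $2\times2$ matrix of filters whose trace is one. The matrix of a true closed loop also has zero determinant, but we drop this non-convex equation. The key fact is that the plant enforces it approximately, in the $\ell_1$ norm and with a constant independent of $L$: one short experiment refutes any matrix with a large determinant. A matrix with a small determinant has two separated eigenvalues. One eigenvector is a model, and the other is a controller for it.

The result is a controller with nearly the benchmark's tubes and $O(L\log L)$ violations. It needs no excitation assumption, and no knowledge of the order, the delay, the zeros, the sign of the gain or the process noise bound. We know of no earlier polynomial bound in this setting.

Several ingredients are borrowed. The four closed-loop maps are the variables of [12], where the constraints linking them depend on the plant. Overparametrization for non-minimum phase adaptive control goes back to [13], and learning by refutation to [14, 15]. The update rule is that of [16, 17]. Correcting an approximate idempotent by a power series is a standard device in Banach algebras. The nominal MPC follows [18].

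Section 2 states the problem. Section 3 treats learning, and Section 4 contains the controller and the main result. Section 5 gives the lower bounds and Section 6 concludes. All proofs are in the Appendix.

## Notation

The time index is $k$, the backward shift is $q$, and signals vanish for $k<0$. Formal power series $A=\sum_{j\ge0}A_jq^j$ act on signals by convolution and commute with each other. $A$ is *strictly causal* if $A_0=0$. The norm $\|A\|=\sum_j|A_j|$ is the peak-to-peak gain and is submultiplicative. The truncation of $A$ to degrees at most $p$ is $[A]_p$. We set $\operatorname{sgn}0=1$.

## 2 Problem formulation: learning the tubes of an unknown benchmark

As in [1], the plant is

$$
a(q)z=b(q)u+v,\qquad y=z+d, \tag{1}
$$

where $a,b$ are unknown polynomials with $a_0=1$ and $b_0=0$. Put $G=b/a$ and $H=1/a$, so that $y=Gu+n$ with $n=Hv+d$. At time $k$ the controller measures $y(k)$ and then selects $u(k)$.

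**Assumption 1** (System and signals). The plant is asymptotically stable, $|v(k)|\le\bar v$ and $|d(k)|\le\bar d$. Within these bounds the noise is arbitrary, and it may react to the past inputs. □

The constraints are

$$
|u(k)|\le\bar u,\qquad |y(k)|\le\bar y. \tag{2}
$$

The first must always hold. We count the violations of the second.

If the plant were known, every stabilizing linear time-invariant feedback around a nominal input $s$ could be written as $u=s-Q^\circ(y-Gu)$ with $\|Q^\circ\|<\infty$. Define

$$
T^\circ=GQ^\circ,\qquad S^\circ=1-T^\circ,\qquad X^\circ=S^\circ G .
$$

Then $y-Gs=S^\circ n$ and $u-s=-Q^\circ n$. The feedback thus has tubes of radii $(\gamma,\mu)$ when

$$
\bar v\|S^\circ H\|+\bar d\|S^\circ\|\le\gamma,\qquad
\bar v\|Q^\circ H\|+\bar d\|Q^\circ\|\le\mu. \tag{3}
$$

Minimizing these radii is the $\ell_1$-optimal control problem [19]. We treat $\gamma,\mu>0$ as a specification given to the learner.

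**Assumption 2** (Benchmark and headroom). For a given $\delta\in(0,1/5]$, some unknown $Q^\circ$ satisfies (3) and

$$
\mu\|S^\circ\|+\gamma\|Q^\circ\|\le\delta\bar u. \tag{4}
$$

□

**Remark 1.** Condition (4) says that the benchmark would use at most a fraction $\delta$ of the input range under input and output disturbances as large as its own tubes. If $\bar d>0$, then (3) implies (4) with $\delta=2\gamma\mu/(\bar d\bar u)$. Hence every linear controller with $\gamma\mu\le\bar d\bar u/10$ qualifies. This is the case quoted in the abstract.

From now on **we measure $y$ in units of $\gamma$ and $u$ in units of $\mu$**, so that $\gamma=\mu=1$. Since $\|S^\circ\|\ge1$, condition (4) gives $\delta\bar u\ge1$ and $\bar u\ge5$. Fix an accuracy $\varepsilon\in(0,1/20]$.

**Assumption 3** (Range and memory). A number $R\ge\bar u$ and an integer $L\ge2$ are known such that:

- $|y|\le R$ on every trajectory with $|u|\le\bar u$;
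- the parts of $T^\circ,X^\circ,Q^\circ$ of degree above $L$ have total norm at most $\varepsilon/(2R)$. □

Such numbers always exist. The tube radius that we will attain is

$$
r=1+2\delta+8\varepsilon<2 . \tag{5}
$$

**Remark 2.** The guarantees concern the measured output. A constraint $|z|\le\bar z$ is enforced by taking $\bar y=\bar z-\bar d$. In terms of $z$, our radius is $r+\bar d$, whereas the benchmark's is at most $1-\bar d$.

## 3 Learning a model and a feedback together: a Set Membership approach

### 3.1 Model structure

The parameter $\theta=(T,X,Q)\in\mathbb R^{3L+1}$ consists of three polynomials of degree at most $L$, with $T$ and $X$ strictly causal. It defines two residuals:

$$
\begin{bmatrix}e_y\\ e_u\end{bmatrix}=\Pi\begin{bmatrix}y\\ u\end{bmatrix},\qquad
\Pi=\begin{bmatrix}S&-X\\-Q&T\end{bmatrix},\qquad S=1-T. \tag{6}
$$

The first is the error of the predictor $Ty+Xu$. The second is tied to the first only by $\operatorname{tr}\Pi=1$. Both are available before $u(k)$ is chosen.

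We call $\theta$ *refuted* at time $k$ if $|e_y(k)|>1+\varepsilon$ or $|e_u(k)|>1+\varepsilon$. The parameters not refuted by a finite data set form a polyhedron.

For the benchmark, the residuals are $e_y^\circ=S^\circ n$ and $e_u^\circ=-Q^\circ n$ **whatever input is applied**. Its matrix has zero determinant. It is a projection whose kernel is the graph of the plant and whose range is the graph of the controller. We do not require this of $\Pi$.

### 3.2 Learning procedure

The only further requirement is

$$
\|S\|+\|Q\|\le(1+\varepsilon)\delta\bar u. \tag{7}
$$

The estimate is updated in two situations, each of which supplies a vector $g$.

1. If (7) fails, $g$ contains the signs of the coefficients of $T$ and $Q$, and zeros in the positions of $X$.
2. If a residual $e(k)$ refutes $\theta$, then $g=\operatorname{sgn}(e(k))\,\nabla_\theta e(k)/R$.

Starting from $\omega=\theta=0$, the update is

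$$
\omega\leftarrow\omega-\frac{\varepsilon}{2R^2}\,g,\qquad
\theta_i=R\,\frac{\sinh\omega_i}{\sum_j\cosh\omega_j}. \tag{8}
$$

**Lemma 1.** Let Assumptions 1–3 hold. On any trajectory with $|u|\le\bar u$, the number of updates is at most

$$
M_0=8R^4\varepsilon^{-2}\ln(6L+2).
$$

### 3.3 Derivation of the nominal model

Let $D=\det\Pi=ST-QX$. Eliminating $y$ from (6) gives

$$
Du=Se_u+Qe_y. \tag{9}
$$

The controller determines the left side, and the right side is small unless $\theta$ is refuted. Since $D$ is known, its $\ell_1$ norm can be tested with a single input sequence.

Put $\delta'=(1+\varepsilon)^2\delta<2/9$. When $\|D\|\le\delta'$, define

$$
\lambda=\frac{1-\sqrt{1-4D}}2=\sum_{j\ge1}c_jD^j,\qquad
\Gamma=\frac{X}{S-\lambda}, \tag{10}
$$

where $c_j=\frac1j\binom{2j-2}{j-1}$ and $\Gamma$ is a formal power series. Both series are strictly causal. As $\lambda-\lambda^2=D$, the eigenvalues of $\Pi$ are $\lambda$ and $1-\lambda$. The eigenvector $(\Gamma,1)$ of $\lambda$ is the candidate model.

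Set

$$
\tau=\frac{\varepsilon}{3R^3},\qquad W=2L\lceil9\ln(1/\tau)\rceil,\qquad N=W\lceil R/\tau\rceil. \tag{11}
$$

With any strictly causal $F$ we associate

$$
\Lambda=T-QF,\qquad E=X-(S-\Lambda)F. \tag{12}
$$

The next result shows that every estimate either yields a usable model or can be refuted quickly.

**Theorem 1.** Let $5\le\bar u\le R$, and suppose that $|y|\le R$ whenever $|u|\le\bar u$. Let $\theta$ satisfy (7).

1. Suppose that $\|D\|>\delta'$, or that $\|D\|\le\delta'$ and $\|[\Gamma]_N\|>R$. Then an explicit experiment, which can be started at any time and respects the input bound, refutes $\theta$ within $N$ steps for every noise.
2. Otherwise some truncation $F$ of $\Gamma$, of degree at most $N$, satisfies

$$
\|F\|\le R,\qquad \|E\|\le\frac{\varepsilon}{R},\qquad \|\Lambda\|<\frac12,\qquad
\kappa:=\frac1{1-\|\Lambda\|}\le1+2\delta+3\varepsilon. \tag{13}
$$

**Remark 3.** The theorem does not assert that $F$ is close to $G$ in norm, which is why the lower bounds of [6, 7] do not apply. If the residual bounds hold on all trajectories, as offline SM designs assume, only the second case can occur.

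## 4 Tracking MPC with the learned model

### 4.1 Tube-based feedback

Suppose that the model $F$ is adopted at time $k_0$. For $k<k_0$ put $s(k)=u(k)$ and $\tilde u(k)=0$. For $k\ge k_0$ apply

$$
u(k)=s(k)+\tilde u(k),\qquad \tilde u(k)=(\Lambda\tilde u)(k)+e_u(k). \tag{14}
$$

This recursion is explicit because $\Lambda$ is strictly causal.

For any strictly causal $F$ and any signals $y,u,s$, the definitions (6) and (12) give

$$
(1-\Lambda)(y-Fs)=e_y+Eu+F\big[(1-\Lambda)(u-s)-e_u\big]. \tag{15}
$$

Indeed, on the right the coefficient of $y$ is $S+QF=1-\Lambda$, and that of $u$ is $-X+E+(S-\Lambda)F=0$. The feedback (14) cancels the bracket. Both deviations are therefore essentially the residuals filtered by $(1-\Lambda)^{-1}$, and no error bound has to be propagated through the plant dynamics.

### 4.2 Tightened constraints and cost function

Assume $\bar y\ge r+\varepsilon$. The nominal input is zero for the first

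$$
N_0=2N\lceil\log_2(2R^2/\varepsilon)\rceil
$$

steps from $k_0$, which brings the nominal model to rest. After that, a *planner* may select any $s$ with

$$
|s(k)|\le\bar u-r,\qquad |(Fs)(k)|\le\bar y-r. \tag{16}
$$

To track a piecewise constant goal $y_g$, we use the following planner. Let $s_g=y_g/F(1)$ if $|y_g|<|F(1)|(\bar u-r)$, and let $s_g=(\bar u-r)\operatorname{sgn}(y_gF(1))$ otherwise. For a horizon $\bar p\ge1$, the decision variables are $s(k),\dots,s(k+\bar p-1)$ and $s_{\rm ref}$, and all later inputs equal $s_{\rm ref}$. The planner minimizes

$$
\sum_{i=0}^{\bar p+N}\Big[\big((Fs)(k+i)-F(1)s_{\rm ref}\big)^2+\big(s(k+i)-s_{\rm ref}\big)^2\Big]+(s_{\rm ref}-s_g)^2 \tag{17}
$$

subject to (16) at times $k,\dots,k+\bar p+N$ and to $|F(1)s_{\rm ref}|\le\bar y-r-\varepsilon$. It then uses the first input.

### 4.3 The algorithm and main result

The controller works in epochs.

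1. Apply the first update of Section 3.2 until (7) holds. This takes no plant time.
2. In the first case of Theorem 1, run the experiment. In the second case, compute $F$ and run (14) with $s$ as in Section 4.2.
3. As soon as $\theta$ is refuted, apply $u(k)=0$, update $\theta$, and begin a new epoch at time $k+1$.

**Theorem 2.** Let Assumptions 1–3 hold, with $\bar y\ge r+\varepsilon$. For every admissible noise and every planner that satisfies (16), claims 1–3 hold.

1. $|u(k)|\le\bar u$ for all $k$.
2. There are at most $M_0$ updates, and the last epoch runs (14) forever.
3. The planner is active, and
$$
|y(k)-(Fs)(k)|\le r,\qquad |u(k)-s(k)|\le r,\qquad |y(k)|\le\bar y,
$$
at all instants except at most
$$
(M_0+1)(N_0+1)=O\big(R^8\varepsilon^{-3}\log^2(R/\varepsilon)\;L\log L\big).
$$
4. The planner (17) is always feasible. Suppose that it is used, and that the goal is eventually constant with $|y_g|\le\bar y-r-\varepsilon$ and $|y_g|\le|G(1)|(\bar u-5)-3$. Then $\limsup_{k\to\infty}|y(k)-y_g|\le r$.

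Apart from the planner, each time step needs a number of arithmetic operations and elementary function evaluations that is polynomial in $L$, $R$ and $1/\varepsilon$. Problem (17) is a convex quadratic program with $O(N+\bar p)$ constraints.

**Remark 4.** The exceptional instants need not come first, since the noise can hide a defect of $\theta$ for an arbitrarily long time. The scheme also tests its own specification: more than $M_0$ updates prove that the assumptions fail, and one can then restart with larger radii or a larger $L$.

## 5 Examples: the limits of learning

Nonlinear feedback can have smaller tubes than linear feedback [20]. The second example below shows that this advantage cannot in general be learned efficiently, even when the radii satisfy the condition of Remark 1. That example is stated in unnormalized units. In both parts the controller may be randomized and may know the family of plants.

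**Theorem 3.**

1. For every $L\ge2$ there are two plants that satisfy Assumptions 1–3 with $\bar u=45$, $R=92$, $\delta=1/20$ and $\varepsilon=1/40$, so that $r=1.3$. Any controller can be forced, on one of them, to have $|y(k)|\ge3/2$ at $L/2$ instants or more in expectation.
2. Let $\rho\ge1$, $\delta\in(0,1/5]$ and $\bar u=\bar v=1$. There are constants $c,Y,\gamma,\mu,\bar d>0$ with $2\gamma\mu/(\bar d\bar u)=\delta$ and, for every large power of two $m$, a finite family of stable plants (1) of order less than $2m$, such that:
   - (a) $|y|\le Y$ whenever $|u|\le1$;
   - (b) each plant has a controller, made of two filters of length $m$ and a threshold, that keeps $|y|\le\gamma$ and $|u|\le\mu$ forever;
   - (c) for any controller with $|u|\le1$, there are a plant in the family and a causal noise strategy under which, with probability at least $1/2$, $|y(k)|>\rho\gamma$ at $e^{cm}$ instants or more.

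## 6 Conclusions

For stable SISO plants with input headroom, the tubes of the best linear controller can be learned under adversarial noise, up to the factor $1+2\delta+8\varepsilon$. The input bound is never exceeded, and the number of output violations is nearly linear in the settling time. The reason is that the trace condition, which is linear, is enough to make the learned relations usable for control.

The powers of $R$ and $1/\varepsilon$ have not been optimized, and we do not claim that the term $2\delta$ is necessary. Polynomial bounds without the headroom condition, and for plants with several outputs, are not settled here.

## Appendix

### Proof of Lemma 1

Let $\theta^*=([T^\circ]_L,[X^\circ]_L,[Q^\circ]_L)$. The benchmark residuals are at most $1$ in modulus, and $|u|,|y|\le R$. By Assumption 3, the residuals of $\theta^*$ are at most $1+\varepsilon/2$.

The range bound gives $\|G\|\bar u\le R$, so $\|X^\circ\|\le\delta R$ by (4). Hence $\|\theta^*\|_1\le\delta\bar u+\delta R\le R$.

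Every update satisfies

$$
\|g\|_\infty\le1,\qquad g^T(\theta-\theta^*)\ge\varepsilon/(2R).
$$

For the first kind, $\|S\|=1+\|T\|$ shows that the inner product is at least $\varepsilon\delta\bar u\ge\varepsilon$. For the second kind, the residual is affine in $\theta$ and the entries of its gradient are at most $R$ in modulus. The inner product equals $\operatorname{sgn}(e)(e-e^*)/R$, where $e^*$ is the corresponding residual of $\theta^*$, and so it exceeds $\varepsilon/(2R)$.

Let $\Phi(\omega)=\ln\sum_i2\cosh\omega_i$, so that $\nabla\Phi=\theta/R$. The second derivative of $\Phi$ along $g$ is the variance of a variable with values $\pm g_i$, and is at most $1$. The function

$$
V(\omega)=\Phi(\omega)-\omega^T\theta^*/R
$$

is nonnegative because $\Phi(\omega)\ge\|\omega\|_\infty$, and $V(0)=\ln(6L+2)$. With $h=\varepsilon/(2R^2)$, each update changes $V$ by at most

$$
-h\,g^T(\theta-\theta^*)/R+h^2/2\le-h^2/2 .
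$$

There are therefore at most $2h^{-2}\ln(6L+2)=M_0$ updates. ∎

### Proof of Theorem 1

Each experiment starts at a time $k_0$ and stops at the first refutation.

*Large determinant.* Suppose that $\|D\|>\delta'$. The polynomial $D$ is strictly causal and has degree at most $2L$. Put $k_1=k_0+2L$ and apply $u(k_1-j)=\bar u\operatorname{sgn}D_j$ for $1\le j\le2L$. Without a refutation in $[k_0,k_1]$, (9) and (7) would give

$$
\bar u\|D\|=(Du)(k_1)\le(1+\varepsilon)(\|S\|+\|Q\|)\le\delta'\bar u,
$$

a contradiction.

*Properties of $\lambda$ and $\Gamma$.* From now on $\|D\|\le\delta'<2/9$. Since $c_j>0$,

$$
\|\lambda\|\le\ell:=\tfrac12\big(1-\sqrt{1-4\delta'}\big)<\tfrac13 .
$$

Let $J=W/(2L)$. The powers $D^j$ with $j\le J$ have degree at most $W$, and $\sum_jc_j4^{-j}=1/2$. Hence

$$
\|\lambda-[\lambda]_W\|\le\sum_{j>J}c_j\delta'^j\le(8/9)^J\le\tau. \tag{18}
$$

From $S+T=1$ we get $(S-\lambda)(T-\lambda)=ST-D=QX$. The series $S-\lambda$ has constant term $1$, so

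$$
(S-\lambda)\Gamma=X,\qquad Q\Gamma=T-\lambda. \tag{19}
$$

Thus the choice $F=\Gamma$ in (12) gives $\Lambda=\lambda$ and $E=0$.

*Large model gain.* Suppose that $\|[\Gamma]_N\|>R$. Apply (14) with $\Lambda=\lambda$ and $|s|=3$. Until a refutation occurs, $|\tilde u|\le(1+\varepsilon)/(1-\ell)<2$, so $|u|\le\bar u$.

For the analysis, replace the samples older than $k_0-L$ by zeros. This changes no residual at times $k\ge k_0$, and (15) holds for arbitrary signals. Let the superscripts $-$ and $+$ denote the parts of a signal before $k_0$ and from $k_0$ on. The bracket in (15) equals $-e_u^-$, so

$$
y=\Gamma s^++(1-\lambda)^{-1}e_y^++f,\qquad
f=\Gamma s^-+(1-\lambda)^{-1}(e_y^--\Gamma e_u^-).
$$

The signal $f$ is determined by the $L$ samples preceding $k_0$. Put $k_1=k_0+N$ and choose

$$
s(k_1-j)=3\operatorname{sgn}(f(k_1))\operatorname{sgn}\Gamma_j,\qquad 1\le j\le N .
$$

Without a refutation in $[k_0,k_1]$, we would have $|y(k_1)|\ge3\|[\Gamma]_N\|-2>R$. This contradicts the range bound and proves claim 1.

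*Truncation.* Suppose that $\|[\Gamma]_N\|\le R$. Divide $\{1,\dots,N\}$ into $\lceil R/\tau\rceil$ consecutive blocks of length $W$. One of them, say $(p-W,p]$, satisfies $\sum_{p-W<i\le p}|\Gamma_i|\le\tau$. Take $F=[\Gamma]_p$. Then $\|F\|\le R$ and $p\ge W\ge L$.

For any series $A$ of finite norm,

$$
\|AF-[A\Gamma]_p\|\le\tau\|A\|+R\,\|A-[A]_W\|. \tag{20}
$$

Indeed, $AF$ and $A\Gamma$ agree up to degree $p$, and every product $A_jF_i$ with $i+j>p$ has $i>p-W$ or $j>W$.

By (7), both $\|Q\|$ and $\|S-\lambda\|$ are at most $R$. Apply (20) to these two series and use (18)–(19):

$$
\|\Lambda-\lambda\|\le R\tau+\tau\le2R\tau,\qquad
\|X-(S-\lambda)F\|\le2R\tau .
$$

Since $E=X-(S-\lambda)F+(\Lambda-\lambda)F$, we obtain

$$
\|E\|\le2R\tau+2R^2\tau\le\varepsilon/R,\qquad
\|\Lambda\|\le\ell+\varepsilon/30<1/2 .
$$

It remains to bound $\kappa$. The function $\chi(x)=2/(1+\sqrt{1-4x})$ is increasing and convex, with $\chi(0)=1$, $\chi(1/5)<7/5$ and $\chi'(2/9)=27/4$. Also $\delta'-\delta\le0.41\varepsilon$. Therefore

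$$
(1-\ell)^{-1}=\chi(\delta')\le1+2\delta+2.8\varepsilon .
$$

The derivative of $(1-x)^{-1}$ is at most $4$ on $[0,1/2]$, so $\kappa\le\chi(\delta')+4\varepsilon/30\le1+2\delta+3\varepsilon$. ∎

### Proof of Theorem 2

*Input constraint.* The experiments respect the bound. Under (14), as long as $\theta$ is not refuted, induction on $k$ gives $|\tilde u(k)|\le(1+\varepsilon)\kappa\le r$. With (16) this proves claim 1. Claim 2 follows from Lemma 1, because every experiment ends in a refutation.

*Output tube.* Consider an epoch that runs (14) from time $k_0$, and times before its refutation. Put $\tilde y=y-Fs$. We always have $|\tilde y|\le R+R\bar u\le2R^2$.

The bracket in (15) vanishes from $k_0$ on, and $\deg F\le N$. Hence, for $k\ge k_0+N$,

$$
\tilde y(k)=(\Lambda\tilde y)(k)+e_y(k)+(Eu)(k),\qquad
|e_y(k)+(Eu)(k)|\le1+2\varepsilon .
$$

Since $\deg\Lambda\le2N$ and $\|\Lambda\|<1/2$, induction on $j$ gives

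$$
|\tilde y(k)|\le(1+2\varepsilon)\kappa+2^{-j}\cdot2R^2\qquad\text{for }k\ge k_0+2Nj .
$$

As $\kappa\le1.55$, it follows that for $k\ge k_0+N_0$,

$$
|\tilde y(k)|\le\kappa+3.1\varepsilon+\varepsilon\le r .
$$

By (16), $|y(k)|\le\bar y$ at these times.

Such an epoch has at most $N_0+1$ exceptional instants: its first $N_0$ and the instant of refutation. An experiment has at most $N+1$. There are at most $M_0+1$ epochs, which proves claim 3.

*Recursive feasibility.* When the planner starts, the nominal model is at rest and the zero plan is feasible. Measurements never alter the nominal state. Every planned input and output is constant from step $\bar p+N$ on, so the previous plan remains feasible at the next instant.

*Convergence of the planner.* Work in the last epoch, after the goal has become constant. Let $V(k)$ be the optimal value of (17). The cost is strongly convex with a Hessian independent of $k$. Comparison with the previous plan gives, for some $c>0$,

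$$
V(k+1)\le V(k)-\big(s(k)-s_{\rm ref}(k)\big)^2-c\big(s_{\rm ref}(k+1)-s_{\rm ref}(k)\big)^2 .
$$

Both squares therefore tend to zero, and so does $s(k-j)-s_{\rm ref}(k)$ for $0\le j\le N$.

Let $\Delta_k=s_g-s_{\rm ref}(k)$, and consider the constant plan with value $s_{\rm ref}(k)+t\Delta_k$. Both $s_{\rm ref}(k)$ and $s_g$ satisfy the input and steady-state constraints, because $|F(1)s_g|\le|y_g|$. The nominal output of this plan differs from its steady value by at most $Rt|\Delta_k|+o(1)$. For a small fixed $t>0$ and large $k$, the plan is thus feasible, and

$$
\Delta_k^2\le V(k)\le\big[(1-t)^2+(\bar p+N+1)R^2t^2\big]\Delta_k^2+o(1).
$$

For small $t$ the bracket is less than $1$. Hence $\Delta_k\to0$ and $s(k)\to s_g$.

*Tracking.* If $s_g=y_g/F(1)$, claim 4 follows from the output tube. In the other case $|s_g|=\bar u-r$ and $\limsup|y|\le|y_g|+r$. The benchmark residuals satisfy

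$$
y=G(u-e_u^\circ)+e_y^\circ,\qquad |e_u^\circ|,|e_y^\circ|\le1 .
$$

For a bounded signal $x$, the time average of $Gx-G(1)x$ tends to zero. Averaging the identity gives

$$
|G(1)|(\bar u-2r-1)\le|y_g|+r+1 .
$$

Since $r<2$, this contradicts $|y_g|\le|G(1)|(\bar u-5)-3$.

*Computation.* Only the first $N+L$ coefficients of $\lambda$ and $\Gamma$ are needed. They follow from $\lambda=D+\lambda^2$ and (19) in $O(N^2)$ operations. The feedback costs $O(N)$ per step, and each of the at most $M_0$ updates costs $O(L)$. ∎

### Proof of Theorem 3

*Claim 1.* Take $z(k)=\pm\frac12z(k-L)+u(k-L)+v(k)$, with $\bar v=1$ and $\bar d=0$. Here $a=1\mp q^L/2$. The choice $Q^\circ=\pm a/2$ gives $S^\circ=a$ and $X^\circ=q^L$. Then (3) holds with $\gamma=\mu=1$, and $\|S^\circ\|+\|Q^\circ\|=9/4=\delta\bar u$. Also $|y|\le2(\bar u+1)=R$, so all assumptions hold.

Let $v(k)=1$ for $0\le k<L$. Both plants give the same outputs during this period, so $u(0),\dots,u(L-1)$ do not depend on the sign. For each $k\in[L,2L)$, at least one sign gives $|\pm\frac12+u(k-L)|\ge\frac12$. One of the two signs does so at $L/2$ instants or more in expectation. Choosing $v(k)=\pm1$ in the same direction yields $|y(k)|\ge3/2$.

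*Claim 2: the family.* Set

$$
A=10\rho+3,\qquad B=1500A^3/\delta,\qquad \bar d=1/A,\qquad \gamma=5,\qquad \mu=150A^2/B .
$$

For $m$ a power of two, the Rudin–Shapiro polynomial $\Psi$ has degree $m-1$, coefficients $\pm1$, and modulus at most $\sqrt{2m}$ on the unit circle [21]. For $\sigma\in\{\pm1\}^m$ let

$$
P=\frac Am\,q^m\Psi,\qquad a=1-P,\qquad b_\sigma=\frac Bm\sum_{j=1}^m\sigma_jq^j .
$$

The family consists of those $\sigma$ with $|\sum_j\sigma_j\sigma_{j+l}|\le m/(150A^2)$ for all $1\le l<m$. For uniform $\sigma$ and fixed $l$, the products $\sigma_j\sigma_{j+l}$ are independent signs. By Hoeffding's inequality and a union bound, the family contains at least three quarters of all $\sigma$ when $m$ is large.

*Property (a).* On the closed unit disc $|P|\le A\sqrt{2/m}<1$, so the plants are stable. The polynomial $P^j$ has at most $jm$ nonzero coefficients. By Cauchy–Schwarz and Parseval, for large $m$,

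$$
\sum_{j\ge2}\|P^j\|\le\sum_{j\ge2}\sqrt{jm}\,\big(A\sqrt{2/m}\big)^j\le1 . \tag{21}
$$

Thus $\|H\|\le A+2$, and we may take $Y=(A+2)(B+1)+1$.

*Property (b).* Let $\xi=(A/m)\Psi y$. Put $w(k)=\xi(k)$ if $|\xi(k)|>1$, and $w(k)=0$ otherwise. Apply

$$
u=-\frac1B\Big(\sum_{j=1}^m\sigma_jq^{m-j}\Big)w .
$$

Then $b_\sigma u=-(q^m+C)w$, where $C$ is strictly causal, has degree less than $2m$, and has coefficients at most $1/(150A^2)$ in modulus. Hence

$$
z=q^m(\xi-w)-Pd-Cw+v . \tag{22}
$$

Suppose that $|y|\le5$ up to time $k$. The last $2m$ values of $\xi$ depend on at most $3m$ samples of $y$. Summing over those values and using Parseval,

$$
\sum|w|\le\sum\xi^2\le\frac{2A^2}{m}\cdot25\cdot3m=150A^2 .
$$

So $|u(k)|\le\mu$, and each of the four terms in (22) is at most $1$ in modulus at time $k+1$. This gives $|y(k+1)|\le5$ and completes the induction.

*Property (c).* For $k\ge0$ let $v_0(k)=\frac12\Psi_{(-k)\bmod m}$, and put $y_0=Hv_0$. At each time $k=im$ with $i\ge2$ we have $(Pv_0)(k)=A/2$. By (21),

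$$
y_0(im)\ge A/2-1>\rho\gamma .
$$

Feed the fixed sequence $y_0$ to the controller and let $u$ be its response. Draw $\sigma$ uniformly and independently of $u$. Hoeffding's inequality gives

$$
\Pr\{|(b_\sigma u)(k)|>1/2\}\le2e^{-m/(8B^2)} .
$$

Let $K=\lfloor e^{m/(8B^2)}/8\rfloor$. With probability at least $1/2$, $\sigma$ belongs to the family and $|(b_\sigma u)(k)|\le1/2$ for all $k\le K$. Hence some fixed $\sigma$ in the family has the latter property with probability at least $1/2$ over the controller's randomness.

For this plant, take $d=0$ and let $v$ be $v_0-b_\sigma u$ clipped to $[-1,1]$. On the event above no clipping occurs up to time $K$, so $y=y_0$ up to that time. There are then at least $\lfloor K/m\rfloor-1\ge e^{cm}$ instants with $|y|>\rho\gamma$, where $c=1/(16B^2)$ and $m$ is large. ∎
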